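# Optimal Learning of Crowded Univariate Mixtures Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afzali, Ashtiani and Sabato recently gave locally differentially private (LDP) learners for mixtures of $m$ log-concave or Gaussian densities with bounded parameters. Their sample bounds are quadratic in $m$. They prove this necessary when $m$ is small compared with a parameter $\Lambda$ that measures the range of means and scales. We settle the opposite, *crowded*, case for log-concave mixtures. For $m\ge\Lambda$, the sample complexity of $\varepsilon$-LDP learning to total variation error $\alpha$ is
$$\Theta\left(\frac1{\varepsilon^2}\min\left\{\frac{m\Lambda}{\alpha^3},\frac{\Lambda^2}{\alpha^4}\right\}\right).$$
Thus the growth in $m$ changes from quadratic to linear, and then stops. The lower bound allows full interaction, while the learner is non-interactive, agnostic and runs in linear time. The underlying reason is that a crowded mixture needs only $O(\sqrt{m\Lambda/\alpha})$ linear pieces, which also improves the best known non-private bound. Gaussian mixtures behave differently: up to logarithmic factors, their complexity stays quadratic until it saturates, at a level that we determine up to constants.

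## 1 Introduction

Piecewise polynomial approximation is the standard route to learning univariate mixtures [CDSS14, ADLS17]. One approximates each component separately and takes the common refinement of the partitions. For $m$ log-concave components and error $\alpha$, this gives $O(m/\sqrt\alpha)$ linear pieces.

Afzali, Ashtiani and Sabato [AAS26] brought this method to *local differential privacy*, where each user randomizes their own sample. In that model the component parameters must be bounded. If the means lie in $[-R,R]$ and the standard deviations in $[1,\kappa]$, they learn log-concave mixtures from $\widetilde O(m^2/(\varepsilon^2\alpha^3))$ samples and Gaussian mixtures from $\widetilde O(m^2/(\varepsilon^2\alpha^2))$ samples.

The bounds on the parameters leave room for only about
$$\Lambda:=1+R+\log\kappa$$
well-separated components. The lower bound of [AAS26] is $\Omega(m^2\log(e+\Lambda/m)/(\varepsilon^2\alpha^2))$ for both classes. It uses separated components, so it requires $\Lambda$ to exceed a large multiple of $m$. This leaves two questions:

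> Is the exponent 3 of $1/\alpha$ necessary for log-concave mixtures? Is the quadratic dependence on $m$ still necessary when the components are forced to overlap?

**Summary of our contribution.** For log-concave mixtures the answers are yes and no. We find the sample complexity up to a constant factor whenever the hypothesis of the earlier lower bound fails, and up to logarithmic factors otherwise. For Gaussian mixtures, we show that the quadratic cost persists beyond $m=\Lambda$, and we find where it ends.

**Paper organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 compares them with earlier work. Section 5 collects tools. Sections 6–8 give the approximation theorem, the learner and the lower bound for log-concave mixtures. Section 9 treats Gaussian mixtures. All proofs are in the appendices.

## 2 Locally private learning of bounded-parameter mixtures

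We rescale the line so that the smallest permitted standard deviation is 1. Throughout, $\varepsilon\in(0,1]$, and $\alpha\in(0,\alpha_0]$ for a small universal constant $\alpha_0$.

**Definition 2.1 (Mixture classes).** Let $R\ge0$ and $\kappa\ge1$. The class $\mathcal L_m$ consists of the mixtures of at most $m$ log-concave densities, each with mean in $[-R,R]$ and standard deviation in $[1,\kappa]$. Its subclass with Gaussian components is $\mathcal G_m$.

**Definition 2.2 (LDP protocols).** In an *interactive* protocol, $n$ users post public messages. Each message depends on the speaker's sample and coins, on public coins and on earlier messages. A user may speak many times. The protocol is $\varepsilon$-LDP if changing one sample changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$. It is *non-interactive* if each user posts one message, depending only on their own sample and coins.

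**Definition 2.3 (Learners).** A $(C,\alpha,\beta)$-agnostic learner for $\mathcal F$ receives i.i.d. samples from an arbitrary distribution $P$. With probability at least $1-\beta$, it returns a distribution $\widehat P$ with
$$d_{\rm TV}(\widehat P,P)\le C\inf_{F\in\mathcal F}d_{\rm TV}(F,P)+\alpha .$$
An *$\alpha$-learner* is only required to achieve error $\alpha$, with probability $0.9$, when $P\in\mathcal F$. Neither kind has to output a member of $\mathcal F$.

## 3 Main results and contributions

The results for log-concave mixtures are governed by
$$K:=\min\left\{\frac m{\sqrt\alpha},\ \sqrt{\frac{m\Lambda}{\alpha}},\ \frac\Lambda\alpha\right\}.$$

**Theorem 3.1 (Log-concave mixtures, informal version of 7.1 and 8.1).** *Every interactive $\varepsilon$-LDP $\alpha$-learner for $\mathcal L_m$ uses $\Omega(K^2/(\varepsilon^2\alpha^2))$ samples. If $m\ge\Lambda$, this is attained by a non-interactive $(3,\alpha,0.1)$-agnostic learner that runs in linear time.*

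Since $\mathcal L_m$ grows with $m$, the bounds match up to constants for all $m=\Omega(\Lambda)$. For smaller $m$, the lower bound shows that the learner of [AAS26] is optimal up to logarithmic factors, including its dependence on $\alpha$. For $m\ge\Lambda$, we improve their sample bound by a factor of at least $m/\Lambda$, remove its logarithms, and lower the agnostic factor from 10 to 3.

The improvement comes from a statement that does not involve privacy.

**Theorem 3.2 (Approximation, informal version of 6.1 and 8.2).** *In the worst case, $\Theta(K)$ linear pieces are necessary and sufficient to approximate a member of $\mathcal L_m$ to error $\alpha$. The non-private sample complexity of $\mathcal L_m$ is $\Theta(K/\alpha^2)$.*

The table shows the three regimes. The starred entry is tight up to logarithmic factors, and the others are tight up to universal constants.

| Components | Linear pieces | Samples, no privacy | Samples, $\varepsilon$-LDP |
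|---|---|---|---|
| $m\le\Lambda$ | $m/\sqrt\alpha$ | $m/\alpha^{5/2}$ | $m^2/(\varepsilon^2\alpha^3)$ $(*)$ |
| $\Lambda\le m\le\Lambda/\alpha$ | $\sqrt{m\Lambda/\alpha}$ | $\sqrt{m\Lambda}/\alpha^{5/2}$ | $m\Lambda/(\varepsilon^2\alpha^3)$ |
| $m\ge\Lambda/\alpha$ | $\Lambda/\alpha$ | $\Lambda/\alpha^3$ | $\Lambda^2/(\varepsilon^2\alpha^4)$ |

The first row is what one gets by counting pieces component by component. The last is what one gets by using only that the mixture has bounded variation. The middle row is polynomially smaller than both. For example, at $m=\Lambda/\sqrt\alpha$ both outer formulas give $\Lambda^2/(\varepsilon^2\alpha^4)$ samples, while the truth is $\Lambda^2/(\varepsilon^2\alpha^{7/2})$.

For Gaussian mixtures, put
$$\lambda:=\log(1/\alpha),\qquad K_G:=R\sqrt\lambda+\lambda\log(2\kappa).$$

**Theorem 3.3 (Gaussian mixtures, informal version of 9.1).** *Suppose that $\kappa\ge2$ or $R\ge\sqrt\lambda$. Every interactive $\varepsilon$-LDP $\alpha$-learner for $\mathcal G_m$ uses $\Omega(\min\{m,K_G\}^2/(\varepsilon^2\alpha^2))$ samples. For $m\ge K_G$, a non-interactive agnostic learner attains this bound.*

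For fixed $R$ and $\kappa\ge2$, the optimal error with an unrestricted number of Gaussian components is therefore $\Theta\big(\log(n\varepsilon^2)/\sqrt{n\varepsilon^2}\big)$.

We do not determine the logarithmic factors for $\mathcal L_m$ when $m\ll\Lambda$, or for $\mathcal G_m$ when $m\ll K_G$. Our learners are non-proper and are given the class parameters.

## 4 Related Work

The closest work is [AAS26], whose lower bound is a reduction from sparse discrete estimation [AKLS20]. Without privacy, the bound $O(m/\alpha^{5/2})$ for log-concave mixtures comes from [CDSS14, DKS16, ADLS17]. The matching lower bound places the components on disjoint intervals [CDSS13]. Theorem 3.2 shows that the rate is smaller once the parameter range rules this out.

Private density estimation under smoothness assumptions was studied in [DJW18, BDKS20]. The exponents $\alpha^{-3}$ and $\alpha^{-4}$ are their rates for two derivatives and one derivative. Those results do not address the number of components. Our information bound follows the private Assouad method of [DJW18] and the interactive arguments of [ACST20, BCÖ20]. The new part of our lower bounds is the construction of the hard mixtures.

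The learner borrows several classical ideas: adaptive bisection and tree approximation [BS67, CDDD01], piecewise polynomial wavelets [Alp93], and keeping a prescribed number of coefficients at each level [BM00]. Like [AAS26], it uses Hadamard randomized response [CKS19].

Approximation of general Gaussian mixtures by finite ones was studied in [GvdV01, Zha09]. For equal variances and $\sqrt\lambda\le R\le\alpha^{-c}$, [MWY24] showed that $\Theta(R\sqrt\lambda)$ components are needed, which is the first term of $K_G$. Theorem 3.3 concerns private sample complexity and includes the scale range.

## 5 Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences. For a signed measure $Q$, $|Q|$ is its variation measure and $\|Q\|_1=|Q|(\mathbb R)$, so $d_{\rm TV}(P,P')=\frac12\|P-P'\|_1$. We identify a density with its measure.

The subgaussian norm is $\|X\|_{\rm sg}=\inf\{v>0:\mathbb E e^{X^2/v^2}\le2\}$. With probability at least $1-\beta$, we have $|X|\le\|X\|_{\rm sg}\sqrt{\log(2/\beta)}$. The lemmas of this section are proved in Appendix A.

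### 5.1 Locally private interval statistics

**Lemma 5.1 (Interval statistics).** *Fix $N$ disjoint intervals $I$ and functions $g_I:I\to[-1,1]$. A non-interactive $\varepsilon$-LDP protocol with $n$ users estimates all the integrals $\int_Ig_I\,dP$, each with an error of subgaussian norm at most $C/(\varepsilon\sqrt n)$. The server uses $O(n+N\log(2N))$ arithmetic operations.*

**Lemma 5.2 (Largest errors).** *Let $X_1,\dots,X_N$ be arbitrarily dependent, with $\|X_i\|_{\rm sg}\le v$. For $1\le s\le N$, the root mean square of the $s$ largest $|X_i|$ has subgaussian norm at most $v\sqrt{\log_2(2N/s)}$. The same therefore holds for their average.*

The *normalization* of an integrable function $Q$ is $Q_+/\|Q_+\|_1$, or a fixed uniform density if $Q_+=0$.

**Lemma 5.3 (Normalization).** *If $\widehat P$ is the normalization of $Q$, then for every distribution $P$,*
$$\|\widehat P-P\|_1\le\|Q-P\|_1+\Big|1-\int Q\Big|\le2\|Q-P\|_1 .$$

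### 5.2 Known results

**Proposition 5.4.**

1. *([LV07]; [DKS16, Lemma 5].) A log-concave density with mean $\mu$ and standard deviation $\sigma$ is at most $(C/\sigma)e^{-c|x-\mu|/\sigma}$ at every $x$.*
2. *([DKS16, Theorem 12].) For $\delta\in(0,1)$, every log-concave density is within total variation distance $\delta$ of a piecewise linear density with $O(\delta^{-1/2})$ pieces.*
3. *([ADLS17].) Piecewise linear densities with $s$ pieces have a non-private $(C,\alpha,0.1)$-agnostic learner that uses $O(s/\alpha^2)$ samples.*
4. *([FLM77].) Every subspace of $L_1$ of dimension $k\ge1$ contains functions $e_1,\dots,e_d$, with $d\ge ck$, such that $\|v\|_2\le\|\sum_iv_ie_i\|_1\le2\|v\|_2$ for all $v\in\mathbb R^d$.*

### 5.3 A lower bound for interactive protocols

The following form of Assouad's lemma allows overlapping perturbations, which we need for Gaussians.

**Lemma 5.5.** *Let $a=20\alpha$. Suppose that $P_\theta=P_0+\sum_{i=1}^N\theta_i\psi_i$ is a density in $\mathcal F$ for every $\theta\in\{\pm1\}^N$, and that*
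$$\frac aN\|v\|_1\le\Big\|\sum_iv_i\psi_i\Big\|_1\le\frac{4a}{\sqrt N}\|v\|_2\qquad\text{for all }v\in\mathbb R^N. \tag{5.1}$$

1. *Every interactive $\varepsilon$-LDP $\alpha$-learner for $\mathcal F$ uses $\Omega(N^2/(\varepsilon^2\alpha^2))$ samples.*
2. *If also $\|\psi_i\|_1=a/N$ and $|\psi_i|\le C\alpha P_\theta$ pointwise for all $i,\theta$, then every non-private $\alpha$-learner uses $\Omega(N/\alpha^2)$ samples.*

## 6 Piecewise linear approximation of crowded mixtures

The proofs for this section are in Appendix B.

**Theorem 6.1.** *Every $F\in\mathcal L_m$ is within $L_1$ distance $\alpha$ of a piecewise linear density with $O(K)$ pieces.*

For a bounded interval $I$, let $e(f,I)=\min_\ell\int_I|f-\ell|$, where $\ell$ ranges over affine functions. For a finite family $\mathcal I$ of disjoint intervals and $\tau>0$, define the *capped error*
$$\Phi_\tau(f,\mathcal I):=\sum_{I\in\mathcal I}\min\{\tau,e(f,I)\}.$$
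Since $e(\cdot,I)$ is a seminorm, $\Phi_\tau$ is subadditive in $f$.

**Lemma 6.2 (Capped error).** *Let $f$ be an integrable log-concave function with $f\le M$. If the intervals in $\mathcal I$ have length at most $h$, then*
$$\sum_{I\in\mathcal I}e(f,I)\le2Mh\qquad\text{and}\qquad\Phi_\tau(f,\mathcal I)\le C\sqrt{\tau Mh}.$$

The second bound is the source of the gain. A component of weight $w$ contributes in proportion to $\sqrt w$, and $\sum_i\sqrt{w_i}\le\sqrt m$. To exploit this we need one grid that suits all components.

**Definition 6.3 (Graded dyadic cells).** Fix an integer $p\ge0$, and let $\bar R=\lceil R\rceil$ and $q=\lceil\log_2\kappa\rceil$. The family $\mathcal D_0$ consists of the following half-open *cells*.

- Cut $[-\bar R-1,\bar R+1)$ into cells of length $2^{-p}$.
- For $0\le i\le q+p$, cut each of $[\bar R+2^i,\bar R+2^{i+1})$ and $[-\bar R-2^{i+1},-\bar R-2^i)$ into $2^{p-(i-q)_+}$ equal cells.

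Let $U$ be the union of these cells. The *children* of a cell are its two halves. Let $\mathcal D_{j+1}$ consist of the children of the cells in $\mathcal D_j$, and put $h_j=2^{-p-j}$. Counting gives $\Lambda/h_j\le|\mathcal D_j|\le10\Lambda/h_j$.

**Lemma 6.4 (Few cells carry the error).** *Let $F\in\mathcal L_m$ and $j\ge0$. Then $F(U^c)\le h_0^2$ and $\sum_{I\in\mathcal D_j}e(F,I)\le Ch_j$. For every integer $s\ge1$, deleting the $s$ largest terms leaves a sum of at most $Cmh_j/s$.*

For the rest of this section and the next, assume $m\ge\Lambda$. Choose $p$ with $K/\Lambda\le2^p<2K/\Lambda$, so that $K\le|\mathcal D_0|\le20K$. Let $L\ge0$ be the least integer with $h_L\le\alpha$.

A *tree* is a set $T$ of cells of levels below $L$ that is closed under taking parents. Its *leaves* are the cells outside $T$ that lie in $\mathcal D_0$ or have a parent in $T$. There are $|\mathcal D_0|+|T|$ leaves, and they partition $U$.

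**Lemma 6.5 (A sparse tree).** *Let $F\in\mathcal L_m$. For $j<L$, let $S_j^*$ consist of the $r_j:=\lceil K2^{-3j/4}\rceil$ cells of $\mathcal D_j$ with the largest $e(F,I)$. Then $2^j\le K$ for all $j<L$, and*
$$\sum_{j<L}\ \sum_{I\in\mathcal D_j\setminus S_j^*}e(F,I)\le C\alpha. \tag{6.1}$$
*Moreover, there are a tree $T^*\subseteq\bigcup_jS_j^*$ and a function $G$, affine on each leaf of $T^*$ and zero outside $U$, with $\|F-G\|_1\le C\alpha$.*

## 7 An optimal LDP agnostic learner for log-concave mixtures

Inserting Theorem 6.1 into the general learner of [AAS26] already gives $\widetilde O(K^2/(\varepsilon^2\alpha^2))$ samples. We remove the logarithms by using the geometric decay of the number of relevant cells.

**Theorem 7.1.** *Let $m\ge\Lambda$ and $\beta\in(0,1)$. There is a non-interactive $\varepsilon$-LDP $(3,\alpha,\beta)$-agnostic learner for $\mathcal L_m$ that uses*
$$n=O\left(\frac{K^2\log(2/\beta)}{\varepsilon^2\alpha^2}\right)$$
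*samples. It outputs a piecewise linear density with $O(K)$ pieces, and takes $O(n)$ time in the unit-cost model of [AAS26].*

For a cell $I$, let $\chi_I$ be the increasing affine function that sends its endpoints to $\pm1$. For a signed measure $Q$, put
$$\Pi_IQ:=\frac{\mathbf 1_I}{|I|}\Big(Q(I)+3\chi_I\int_I\chi_I\,dQ\Big),\qquad\Delta_IQ:=\Pi_{I'}Q+\Pi_{I''}Q-\Pi_IQ,$$
where $I',I''$ are the children of $I$. Thus $\Pi_IQ$ is the least-squares affine fit on $I$, and $\Delta_IQ$ is the change caused by splitting $I$.

**Algorithm 1** (with size parameter $n_0$).

1. For each $j=0,\dots,L$, run Lemma 5.1 on two fresh groups of $\lceil n_02^{-j/2}\rceil$ users. They estimate $P(I)$ and $\int_I\chi_I\,dP$ for all $I\in\mathcal D_j$.
2. Substitute these estimates into the formula for $\Pi_IP$ to get $\widehat\Pi_I$. For cells of level below $L$, set $\widehat\Delta_I=\widehat\Pi_{I'}+\widehat\Pi_{I''}-\widehat\Pi_I$.
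3. For $j<L$, let $S_j$ consist of the $s_j:=\lceil400K2^{-j/2}\rceil$ cells of $\mathcal D_j$ with the largest $\|\widehat\Delta_I\|_1$. If there are fewer cells, take them all.
4. Let $T$ be the smallest tree containing every $S_j$. Return the normalization of $\widehat Q:=\sum_{I\text{ leaf of }T}\widehat\Pi_I$.

Misspecification can mislead the selection at every level. To control this, Step 3 keeps more cells than Lemma 6.5 requires. The damage at level $j$ is then only an $O(r_j/s_j)$ fraction of the misspecification, and these fractions have a small sum. Appendix C gives the proof.

## 8 Lower bound for log-concave mixtures

**Theorem 8.1.** *For all $m\ge1$, $R\ge0$ and $\kappa\ge1$, every interactive $\varepsilon$-LDP $\alpha$-learner for $\mathcal L_m$ uses $\Omega(K^2/(\varepsilon^2\alpha^2))$ samples. Every non-private $\alpha$-learner uses $\Omega(K/\alpha^2)$ samples.*

The construction places $t$ components on top of one another, all with the same mean and variance. Each ends in a concave shoulder of width about $1/t$, and the shoulders occupy different positions. A shoulder can absorb $k$ bumps of height about $k^{-2}$ without losing concavity.

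After averaging the components, the bumps have total mass about $1/(tk^2)$. Setting this equal to $\alpha$ gives $tk\approx\sqrt{t/\alpha}$ free signs. With about $\Lambda$ copies of the construction and $t\approx m/\Lambda$, we obtain the middle term of $K$. Appendix D has the details.

**Corollary 8.2.** *The non-private sample complexity of $\mathcal L_m$ is $\Theta(K/\alpha^2)$, and the number of pieces in Theorem 6.1 is optimal up to a constant.*

## 9 Gaussian mixtures

**Theorem 9.1.**

1. *If $\kappa\ge2$ or $R\ge\sqrt\lambda$, then every interactive $\varepsilon$-LDP $\alpha$-learner for $\mathcal G_m$ uses $\Omega(\min\{m,K_G\}^2/(\varepsilon^2\alpha^2))$ samples.*
2. *For all $R$, $\kappa$ and $\beta\in(0,1)$, the class $\bigcup_m\mathcal G_m$ has a non-interactive $\varepsilon$-LDP $(6,\alpha,\beta)$-agnostic learner that uses $O(K_G^2\log(2/\beta)/(\varepsilon^2\alpha^2))$ samples.*

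The lower bound uses blocks of $O(k)$ heavily overlapping Gaussians. A perturbation of size $\alpha$ in their span may need weights as large as $\alpha e^{O(k)}$. We can afford this for $k$ up to order $\lambda$, and there is room for order $K_G/\lambda$ nearly disjoint blocks. Both parts are proved in Appendix E.

## AI Disclosure

This paper, including its proofs, was written by an AI system.

## A Omitted proofs from Section 5

**Proof of Lemma 5.1.** Label the intervals by distinct strings $b_I\in\{0,1\}^{\lceil\log_2N\rceil}$, and let $\vartheta=\tanh(\varepsilon/2)$. A user holding $x$ sends a uniformly random string $r$ and a sign $Y$. Given $r$, the sign has mean $\vartheta g_I(x)(-1)^{\langle b_I,r\rangle}$ if $x\in I$, and mean zero if $x$ lies in no interval. Likelihood ratios are at most $(1+\vartheta)/(1-\vartheta)=e^\varepsilon$.

By orthogonality of characters, $Y(-1)^{\langle b_I,r\rangle}/\vartheta$ has mean $\int_Ig_I\,dP$. It is bounded by $C/\varepsilon$, so Hoeffding's inequality gives the claim for its average over the users. One fast Walsh–Hadamard transform computes all the averages. ∎

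**Proof of Lemma 5.2.** Call the root mean square $Y$. By convexity, $e^{Y^2/v^2}\le s^{-1}\sum_ie^{X_i^2/v^2}$, which has expectation at most $2N/s$. Apply Jensen's inequality to the concave function $x\mapsto x^{1/\log_2(2N/s)}$. ∎

**Proof of Lemma 5.3.** Since $P\ge0$, we have $\|Q_+-P\|_1=\|Q-P\|_1-\|Q_-\|_1$. Also,
$$\|\widehat P-Q_+\|_1=\big|1-\|Q_+\|_1\big|\le\Big|1-\int Q\Big|+\|Q_-\|_1 .$$
Adding gives the first inequality. The second follows from $1-\int Q=(P-Q)(\mathbb R)$. ∎

**Proof of Lemma 5.5.** Take $\theta$ uniformly at random, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Let $M_\theta$ be the law of what the learner observes, including its own coins.

Decode the output to a nearest $P_{\hat\theta}$. On success, $\|P_{\hat\theta}-P_\theta\|_1\le4\alpha$, so by (5.1) at most $N/10$ coordinates are wrong. The expected number of wrong coordinates is therefore at most $N/5$.

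Coordinate $i$ is wrong with probability at least $\frac12\big(1-\mathbb E_\theta d_{\rm TV}(M_\theta,M_{\theta^i})\big)$. Hence these distances average at least $3/5$, and Pinsker's and Jensen's inequalities give
$$\mathbb E_\theta\sum_i{\rm KL}(M_\theta\|M_{\theta^i})\ge N/2. \tag{A.1}$$

*Part 1.* The likelihood of a transcript $z$ factors over the users, since each message depends on the data only through the speaker's sample. Relative to its law on the all-zero input, the transcript thus has density $\prod_u\ell_u(z,x_u)$. Here $\ell_u$ is the likelihood ratio for changing only user $u$, so $e^{-\varepsilon}\le\ell_u\le e^\varepsilon$.

Consequently, $M_\theta$ has density $\prod_u\bar\ell_{u,\theta}(z)$, where $\bar\ell_{u,\theta}(z)=\int\ell_u(z,x)\,dP_\theta(x)$. Put $\rho_{u,i}=\bar\ell_{u,\theta^i}/\bar\ell_{u,\theta}\in[e^{-2},e^2]$. This is the likelihood ratio for replacing only user $u$'s distribution by $P_{\theta^i}$, so its mean under $M_\theta$ is 1. On this range, $-\log\rho\le1-\rho+C(\rho-1)^2$. Therefore
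$${\rm KL}(M_\theta\|M_{\theta^i})\le C\sum_u\mathbb E_{M_\theta}(\rho_{u,i}-1)^2 .$$

Every $P_\theta$ is a density, so $\int\psi_i=0$. It follows that
$$|\rho_{u,i}-1|\le2e\,\Big|\int(\ell_u(z,x)-1)\psi_i(x)\,dx\Big|.$$
By duality, the upper bound in (5.1) gives $\sum_i(\int g\psi_i)^2\le16a^2\|g\|_\infty^2/N$ for every bounded $g$. Since $|\ell_u-1|\le2\varepsilon$, the left side of (A.1) is at most $Cn\varepsilon^2\alpha^2/N$, which proves Part 1.

*Part 2.* Here $M_\theta$ is the law of $n$ samples and independent coins. We have ${\rm KL}(P_\theta\|P_{\theta^i})\le4\int\psi_i^2/P_{\theta^i}\le C\alpha^2/N$. The left side of (A.1) is then at most $Cn\alpha^2$. ∎

## B Omitted proofs from Section 6

**Proof of Lemma 6.2.** Since $f$ is unimodal, its oscillations on disjoint intervals sum to at most $2M$. Approximating by constants gives the first bound.

For the second, the identity $\Phi_\tau(Mf,\mathcal I)=M\Phi_{\tau/M}(f,\mathcal I)$ lets us assume $M=1$. Write $f=e^\phi$ on the interior of its support, and let $\phi'$ be the right derivative, which is nonincreasing. For $A>0$, split this interior into three possibly empty intervals:
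$$J_+=\{\phi'>A\},\qquad J_0=\{|\phi'|\le A\},\qquad J_-=\{\phi'<-A\}.$$

*The shallow part.* On $J_0$, the variation of $\phi'$ is at most $2A$ and that of $f$ is at most 2. Hence $f'=f\phi'$ has variation at most $4A$ there. If $I\subseteq J_0$, a tangent line shows that $e(f,I)$ is at most $h^2$ times the oscillation of $f'$ on $I$. At most two other intervals meet $J_0$, and each contributes at most $\min\{\tau,h\}$. Therefore
$$\Phi_\tau(f\mathbf 1_{J_0},\mathcal I)\le4Ah^2+2\sqrt{\tau h}.$$

*The steep parts.* Each function $g=f\mathbf 1_{J_\pm}$ is log-concave. Since $f$ is monotone on $J_\pm$, the mass $w$ of $g$ satisfies $w\le A^{-1}\int_{J_\pm}|f'|\le1/A$.

By Proposition 5.4(2), for every integer $k\ge1$ there is a piecewise linear function with at most $k$ breakpoints within $L_1$ distance $Cw/k^2$ of $g$. (For bounded $k$, use the zero function.) At most $k$ intervals contain a breakpoint, so $\Phi_\tau(g,\mathcal I)\le k\tau+Cw/k^2$. If $w>\tau$, take $k=\lceil(w/\tau)^{1/3}\rceil$. Otherwise use $\Phi_\tau(g,\mathcal I)\le w$. In both cases,
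$$\Phi_\tau(g,\mathcal I)\le Cw^{1/3}\tau^{2/3}\le CA^{-1/3}\tau^{2/3}.$$

Add the three bounds and choose $A=\tau^{1/2}h^{-3/2}$. ∎

**Proof of Lemma 6.4.** Consider a component $f$ with weight $w$, mean $\mu$ and standard deviation $\sigma$. Outside $U$ we have $|x-\mu|\ge2^p\sigma$, so Chebyshev's inequality gives $f(U^c)\le h_0^2$. Averaging over the components proves the first claim.

Next, every $x\in I\in\mathcal D_j$ satisfies
$$|I|\le h_j\sigma\,(1+|x-\mu|/\sigma)^2. \tag{B.1}$$
For a central cell this holds because $\sigma\ge1$. A cell in an outer interval of index $i$ has length $h_j2^i2^{(i-q)_+}$. There $2^i\le|x-\mu|$ and $2^q\ge\sigma$, which gives (B.1).

Write $wf$ as the sum of its restrictions to $[\mu+r\sigma,\mu+(r+1)\sigma)$, for $r\in\mathbb Z$. Only finitely many of these slices meet $U$. Slice $r$ is log-concave, and is bounded by $Cwe^{-c|r|}/\sigma$ by Proposition 5.4(1). By (B.1), the cells that meet it have length at most $h_j\sigma(|r|+2)^2$. Lemma 6.2 therefore applies to this slice with
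$$Mh\le Cwh_j(|r|+2)^2e^{-c|r|}.$$
Both this expression and its square root are summable over $r$. Summing also over the components, and using $\sum_i\sqrt{w_i}\le\sqrt m$, we get
$$\sum_{I\in\mathcal D_j}e(F,I)\le Ch_j,\qquad\Phi_\tau(F,\mathcal D_j)\le\sqrt{W\tau}\quad\text{with }W:=Cmh_j .$$
Take $\tau=W/s^2$, so that $\Phi_\tau(F,\mathcal D_j)\le s\tau=W/s$. At most $s$ cells have error above $\tau$, and the other errors sum to at most $W/s$. ∎

**Proof of Lemma 6.5.** Since $m\ge\Lambda$, we have $K/\Lambda\ge\alpha^{-1/2}$, and hence $h_0\le\sqrt\alpha$. If $j<L$, then $h_j>\alpha$, so $2^j<h_0/\alpha\le\alpha^{-1/2}\le K$.

If $L=0$, the sum in (6.1) is empty. Otherwise $\Lambda/K\ge h_0>\alpha$, which forces $K=\sqrt{m\Lambda/\alpha}$. Then $mh_j\le\alpha K2^{-j}$. By Lemma 6.4, the inner sum in (6.1) is at most $Cmh_j/r_j\le C\alpha2^{-j/4}$. This proves (6.1).

Let $T^*$ consist of the cells that belong to $\bigcup_jS_j^*$ together with all their ancestors. Let $G$ be a best affine approximation of $F$ on each leaf, and zero outside $U$. A leaf of level $j<L$ is not in $S_j^*$, so (6.1) bounds the total error on such leaves. By Lemma 6.4, leaves of level $L$ contribute at most $Ch_L\le C\alpha$, and $F(U^c)\le\alpha$. ∎

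**Proof of Theorem 6.1.** If $m<\Lambda$, apply Proposition 5.4(2) to each component. Otherwise, the function $G$ of Lemma 6.5 has at most $|\mathcal D_0|+\sum_jr_j=O(K)$ pieces in $U$, since $r_j\le2K2^{-3j/4}$. Normalize it using Lemma 5.3. Finally, divide $\alpha$ by a suitable constant, which changes $K$ by at most a constant factor. ∎

## C Proof of the main theorem from Section 7

**Projections.** The operator $\Pi_I$ preserves mass on $I$ and reproduces affine densities. Its $L_1$ operator norm is at most
$$\sup_{|u|\le1}\frac12\int_{-1}^1|1+3ut|\,dt=\frac53 .$$
Hence $\|\Delta_IQ\|_1\le4|Q|(I)$. Since $\Delta_I$ annihilates affine densities, also $\|\Delta_IF\|_1\le4e(F,I)$.

For any tree $T$, telescoping gives
$$\Pi_TQ:=\sum_{I\text{ leaf of }T}\Pi_IQ=\sum_{I\in\mathcal D_0}\Pi_IQ+\sum_{I\in T}\Delta_IQ .$$
The same identity holds for the estimates $\widehat\Pi_I$ and $\widehat\Delta_I$.

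Fix $F\in\mathcal L_m$ and put $\eta=\|P-F\|_1$. Take $S_j^*$, $T^*$ and $G$ from Lemma 6.5. Let $T$ be the algorithm's tree, and let $T'=T\cup T^*$. We have $\Pi_{T'}G=G$, and $G$ vanishes outside $U$. Therefore
$$\|\Pi_{T'}P-P\|_1+P(U^c)\le\tfrac83|P-G|(U)+2P(U^c)\le\tfrac83\eta+C\alpha. \tag{C.1}$$

**Missed cells.** Define the estimation errors
$$\xi_I=\|\widehat\Pi_I-\Pi_IP\|_1,\qquad\zeta_I=\xi_I+\xi_{I'}+\xi_{I''},\qquad Z=\sum_{I\in\mathcal D_0}\xi_I+\sum_{I\in T'}\zeta_I .$$
The telescoping identities give
$$\|\widehat Q-\Pi_{T'}P\|_1\le Z+\sum_{I\in T^*\setminus T}\|\widehat\Delta_I\|_1,\qquad\Big|1-\int\widehat Q\Big|\le P(U^c)+Z. \tag{C.2}$$

Suppose that $I\in T^*\setminus T$ has level $j$. Then $S_j\ne\mathcal D_j$, so $|S_j|=s_j$. Since $r_j/s_j\le2^{-j/4}/200$, the set $S_j\setminus S_j^*$ has at least $s_j/2$ cells. Each such cell $J$ was preferred to $I$, so
$$\|\widehat\Delta_I\|_1\le\|\widehat\Delta_J\|_1\le4e(F,J)+4|P-F|(J)+\zeta_J .$$
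Average over $J$ and sum over the at most $r_j$ choices of $I$. The contribution of level $j$ is at most
$$\frac{2r_j}{s_j}\Big(4\sum_{J\in\mathcal D_j\setminus S_j^*}e(F,J)+4\eta+\sum_{J\in S_j}\zeta_J\Big).$$
We have $\sum_j8r_j/s_j\le\frac1{25}\sum_{j\ge0}2^{-j/4}<\frac13$. Together with (6.1), this gives
$$\sum_{I\in T^*\setminus T}\|\widehat\Delta_I\|_1\le C\alpha+\eta/3+Z. \tag{C.3}$$
Lemma 5.3 and (C.1)–(C.3) now imply
$$\|\widehat P-P\|_1\le3\eta+C\alpha+3Z. \tag{C.4}$$

**Noise.** By Lemma 5.1, the variables $\xi_I$ and $\zeta_I$ at level $j$ have subgaussian norm at most $C2^{j/4}/(\varepsilon\sqrt{n_0})$. The number of level-$j$ cells in $T'$ is at most
$$N_j:=\min\Big\{|\mathcal D_j|,\ r_j+\sum_{i=j}^{L-1}s_i\Big\}.$$
Here $K2^{-j/2}\le N_j\le CK2^{-j/2}$ and $|\mathcal D_j|\le20K2^j$.

Let $Z^*$ be $\sum_{I\in\mathcal D_0}\xi_I$ plus, for each $j<L$, the sum of the $N_j$ largest $\zeta_I$ at level $j$. Then $Z\le Z^*$, and $Z^*$ does not depend on $F$. By Lemma 5.2,
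$$\|Z^*\|_{\rm sg}\le\frac{CK}{\varepsilon\sqrt{n_0}}\sum_{j\ge0}2^{-j/4}\sqrt{j+1}\le\frac{CK}{\varepsilon\sqrt{n_0}} .$$
Take $n_0=K^2\log(2/\beta)/(\varepsilon^2\alpha^2)$. Then $Z^*\le C\alpha$ with probability at least $1-\beta$. Taking the infimum over $F$ in (C.4), and dividing $\alpha$ by a constant, proves the accuracy guarantee.

**Resources.** There are $O(n_0+L)=O(n_0)$ users. Each runs one fixed $\varepsilon$-private randomizer, which takes constant time. Since $h_L>\alpha/2$, there are $O(\Lambda/\alpha)$ cells in total. The transforms and the sorting therefore take $O(n+(\Lambda/\alpha)\log(\Lambda/\alpha))=O(n)$ time. The tree has $O(K)$ leaves, and taking the positive part at most doubles the number of pieces. ∎

## D Omitted proofs from Section 8

**Lemma D.1 (A movable shoulder).** *There is a universal $w_0\in(0,1/10]$ such that, for all $0<w\le w_0$ and $z\in[1.75,1.85]$, some density $f_{z,w}$ has the following properties.*

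- *It has mean 0, variance 1 and support $[-z,z]$.*
- *It is concave and at least $1/16$ on its support.*
- *It is smooth on $(z-w,z)$, with $f_{z,w}''\le-1/(32w^2)$ there.*

*Proof.* For $\gamma\in[0,1/2]$, define on $[-1,1]$
$$g(x)=1-\gamma|x|-\frac{(|x|-1+w)_+^2}{4w^2}.$$
This function is even and concave, with values in $[1/4,1]$.

The reciprocal standard deviation of the density proportional to $g$ is continuous in $\gamma$. As $w\to0$, it tends to $\sqrt3<1.75$ at $\gamma=0$, and to $\sqrt{18/5}>1.85$ at $\gamma=1/2$. So for all small enough $w$, it equals any prescribed $z\in[1.75,1.85]$ for some $\gamma$.

With this $\gamma$, set $f_{z,w}(x)=g(x/z)/A$, where $A=z\int g\le4$. On $(z-w,z)$ the second derivative is $-1/(2w^2z^2A)$. All three properties follow. ∎

**Proof of Theorem 8.1.** Fix a nonzero smooth function $b$, compactly supported in $(0,1)$, with
$$\int b=\int xb=\int x^2b=0,\qquad|b|\le\tfrac1{32},\qquad|b''|\le\tfrac1{32}.$$
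A small multiple of the third derivative of a smooth bump has these properties. Let $c_1=w_0\|b\|_1/40$, and assume $\alpha\le c_1$.

*Parameters.* Consider the translations $x\mapsto x+r$ for integers $0\le r\le R$, and the dilations $x\mapsto2^rx$ for integers $0\le r\le\log_2\kappa$. Within either family, the images of $(1,2)$ are disjoint. Each map sends a log-concave density of mean 0 and variance 1 to a permitted component. The larger family has $B_0\ge\Lambda/3$ members. Set
$$B=\min\{m,B_0\},\qquad t=\min\Big\{\Big\lfloor\frac mB\Big\rfloor,\Big\lfloor\frac{c_1}\alpha\Big\rfloor\Big\},\qquad k=\Big\lfloor\sqrt{\frac{c_1}{t\alpha}}\Big\rfloor .$$
All three are positive integers. Also put $t'=\lceil t/2\rceil$, $w=w_0/t$ and
$$\eta=\frac{20\alpha\,t^2k^2}{w_0\|b\|_1\,t'}\le\frac{\alpha tk^2}{c_1}\le1 .$$

*One block.* Let $z_i=1.75+iw$, and let $f_i=f_{z_i,w}$ for $1\le i\le t$. For $1\le i\le t'$ and $0\le l<k$, define
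$$b_{i,l}(x)=\frac\eta{k^2}\,b\Big(\frac{k(x-z_{i-1})}w-l\Big).$$
These functions have pairwise disjoint supports, and the support of $b_{i,l}$ lies in $(z_i-w,z_i)\subset(1,2)$. They satisfy $|b_{i,l}|\le1/32$ and $|b_{i,l}''|\le1/(32w^2)$.

For any signs $\theta_{i,l}$, the function $f_i+\sum_l\theta_{i,l}b_{i,l}$ is therefore concave and at least $1/32$ on $[-z_i,z_i]$. It has integral 1, mean 0 and variance 1. In particular, it is a log-concave density. The components with $i>t'$ are left unperturbed.

*The mixture.* Push the block forward by $B$ maps of the chosen family, using separate signs in each copy. Give each of the $Bt\le m$ components weight $1/(Bt)$. This defines $P_\theta=P_0+\sum_{\nu=1}^N\theta_\nu\psi_\nu\in\mathcal L_m$, where $N=Bt'k$. The $\psi_\nu$ have disjoint supports, and
$$\|\psi_\nu\|_1=\frac{\eta w\|b\|_1}{Btk^3}=\frac{20\alpha}N .$$
Hence (5.1) holds.

On the support of $b_{i,l}$, all components of that block with index at least $i$ have density at least $1/32$. There are at least $t/2$ of them. Ratios of densities are preserved by the affine maps, so
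$$\frac{|\psi_\nu|}{P_\theta}\le\frac{2\eta}{tk^2}\le\frac{2\alpha}{c_1}$$
on the support of $\psi_\nu$. Both parts of Lemma 5.5 therefore apply. Finally, since $B\ge\min\{m,\Lambda/3\}$,
$$N\ge cB\sqrt{t/\alpha}\ge c\min\big\{\sqrt{mB/\alpha},\,B/\alpha\big\}\ge cK. \qquad∎$$

**Proof of Corollary 8.2.** Theorem 6.1 and Proposition 5.4(3) give the sample upper bound, and Theorem 8.1 gives the lower bound. If $s$ pieces always sufficed for error $\alpha$, Proposition 5.4(3) would give a $C\alpha$-learner with $O(s/\alpha^2)$ samples. Theorem 8.1 at accuracy $C\alpha$ then forces $s=\Omega(K)$. ∎

## E Omitted proofs from Section 9

### E.1 Lower bound for Gaussian mixtures

For $k\ge1$ and a constant $H>1$, define two spaces of functions of $u\in\mathbb R$, each with an associated region:
$$W^{\rm sc}=\{y^k(1-y)^kp(y):\deg p\le k\}\ \text{ with }y=e^{-u^2},\qquad E^{\rm sc}=\{1/H\le|u|<H\},$$
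$$W^{\rm loc}=\{e^{-ku^2/2}p(e^u):\deg p\le k\},\qquad E^{\rm loc}=[-H,H).$$
Here $p$ ranges over polynomials, so both spaces have dimension $k+1$.

**Lemma E.1 (Gaussian blocks).** *There are universal constants $H$ and $C_1$ such that, for either pair $(W,E)$ and all $v\in W$:*

1. *$\int_{E^c}|v|\le\frac14\|v\|_1$;*
2. *$v$ is a linear combination of a fixed list of at most $3k$ Gaussian densities, with coefficients bounded in absolute value by $C_1^k\|v\|_1$.*

*Proof.* Let $[p]$ be the sum of the absolute values of the coefficients of $p$. For a fixed interval $J$, expansion in Legendre polynomials gives $[p]\le C_J^k\int_J|p|$.

Restrict $\int|v|$ to $y\in[1/4,1/2]$ in the first case, and to $u\in[0,1]$ in the second. There the factor multiplying $p$ is at least $c^k$, and the change of variable has bounded derivative. Hence $[p]\le C^k\|v\|_1$. In the two cases respectively, it follows that
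$$|v(u)|\le\|v\|_1\big(C\min\{u^2,e^{-u^2}\}\big)^k,\qquad|v(u)|\le\|v\|_1\big(Ce^{|u|-u^2/2}\big)^k .$$
For large $H$, the base of each power is at most 1 on $E^c$ and has integral at most $1/4$ there. This proves (1) for all $k$.

For (2), expand $v$ in the functions $e^{-ju^2}$ with $k\le j\le3k$, or in the functions $e^{-ku^2/2+ju}$ with $0\le j\le k$. The coefficients are at most $2^k[p]$ in absolute value. Each of these functions is a Gaussian density multiplied by at most $3e^{k/2}$. ∎

**Proof of Theorem 9.1(1).** Let $a=20\alpha$. If $m\le2$, the hypothesis and continuity give two permitted Gaussians at $L_1$ distance $2a$. Lemma 5.5 then applies with $N=1$.

Otherwise set $k=\min\{\lfloor m/3\rfloor,\lfloor c_2\lambda\rfloor\}$. For small enough $c_2$ and $\alpha_0$, we have $1\le k\le\lambda$ and $12kaC_1^k\le1$.

*Placing the blocks.* There are two ways to do this.

- If $\kappa\ge2$, use $W^{\rm sc}$ with $x=\sqrt{8k}\,u$. Its Gaussians have mean 0 and standard deviation in $[1,2]$. Dilate by $H^{2r}$, for integers $r\ge0$ with $2H^{2r}\le\kappa$.
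- If $R\ge\sqrt\lambda$, use $W^{\rm loc}$ with $x=\sqrt k\,u$. Its Gaussians have variance 1 and mean in $[0,\sqrt k]\subseteq[0,R]$. Translate by $-2rH\sqrt k$, for integers $0\le r\le R/(2H\sqrt k)$.

In each case the Gaussians are permitted, and the images of $E$ are disjoint. The first way gives at least $c\log(2\kappa)$ blocks, and the second gives at least $cR/\sqrt\lambda$. Under the hypothesis, the better available way thus gives $B_0\ge cK_G/\lambda$ blocks. Keep $B=\min\{B_0,\lfloor m/(3k)\rfloor\}$ of them. They use at most $m$ Gaussians, and $Bk\ge c\min\{m,K_G\}$.

Let $v_r$ belong to the space of block $r$, whose region is $E_r$. By Lemma E.1(1),
$$\Big\|\sum_rv_r\Big\|_1\ge\sum_r\Big(\int_{E_r}|v_r|-\int_{E_r^c}|v_r|\Big)\ge\frac12\sum_r\|v_r\|_1. \tag{E.1}$$

*The perturbations.* In each block, the functions of integral zero form a space of dimension $k$. These spaces are isometric copies of one another. Proposition 5.4(4) gives functions $e_{r,1},\dots,e_{r,d}$ in each of them, with $d\ge ck$. Put
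$$N=Bd,\qquad\gamma=\frac{2a\sqrt d}N,\qquad\psi_{r,i}=\gamma e_{r,i}.$$
For a vector $x=(x_1,\dots,x_B)\in(\mathbb R^d)^B$, inequality (E.1) and Cauchy–Schwarz give
$$\frac aN\|x\|_1\le\frac\gamma2\sum_r\|x_r\|_2\le\Big\|\sum_{r,i}x_{r,i}\psi_{r,i}\Big\|_1\le2\gamma\sum_r\|x_r\|_2\le\frac{4a}{\sqrt N}\|x\|_2 .$$
This is (5.1).

Let $P_0$ be the uniform mixture of all the listed Gaussians, so each has weight at least $1/(3kB)$. For any signs, the perturbation in one block has norm at most $2\gamma\sqrt d=4a/B$. By Lemma E.1(2), it changes each weight by at most $4aC_1^k/B\le1/(3kB)$. It also has integral zero. Hence every $P_\theta$ lies in $\mathcal G_m$, and Lemma 5.5(1) completes the proof. ∎

### E.2 Upper bound for Gaussian mixtures

**Proof of Theorem 9.1(2).**

*Approximation.* Let $\rho=\sqrt{2\lambda}$. Cut $[-R-\rho,R+\rho)$ into $O(1+R/\rho)$ cells of length at most $\rho$. For integers $0\le i\le\log_2\kappa$, add the cells $[R+2^i\rho,R+2^{i+1}\rho)$ and $[-R-2^{i+1}\rho,-R-2^i\rho)$. There are $B=O(K_G/\lambda)$ cells in total.

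A permitted Gaussian has mass at most $\alpha$ outside $[\mu-\rho\sigma,\mu+\rho\sigma]$. The cells cover this interval, and each cell that meets it has length at most $\rho\sigma$. On such cells, $s:=(x-\mu)^2/(2\sigma^2)$ is at most $4\lambda$.

With $r=\lceil4e^2\lambda\rceil$, the first $r$ Taylor terms of $e^{-s}$ have error at most $s^r/r!\le e^{-r}$. Use the resulting polynomial on these cells and zero elsewhere. The $L_1$ error is at most $\alpha+4\rho e^{-r}\le2\alpha$. By averaging, every mixture $F$ is within $2\alpha$ of a function $G$ that vanishes outside the cells and is a polynomial of degree less than $d:=2r$ on each cell.

*A bounded reproducing operator.* On a cell $I$, change variables by $\chi_I(x)=\cos\omega$, with $\omega\in[0,\pi]$. For a signed measure $Q$, let $V_IQ$ be the measure on $I$ whose density in the variable $\omega$ is the de la Vallée Poussin mean
$$\frac2\pi\sum_{j=1}^{3d}\min\Big\{1,\frac{3d-j}{2d}\Big\}\sin(j\omega)\int_I\sin(j\omega(x))\,dQ(x).$$
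This is the convolution of the odd extension of $Q|_I$ with $(3\mathsf F_{3d}-\mathsf F_d)/2$, where $\mathsf F_d$ is the Fejér kernel with multipliers $(1-|j|/d)_+$. Fejér kernels are probability densities, so $\|V_IQ\|_1\le2|Q|(I)$.

A polynomial density of degree less than $d$ in $x$ becomes a sine polynomial of degree at most $d$ in $\omega$, so $V_I$ reproduces it. Writing $V=\sum_IV_I$, we get $VG=G$, and hence
$$\|VP-P\|_1\le3\|P-G\|_1\le3\|P-F\|_1+6\alpha .$$

*Estimation.* For each $j\le3d$, apply Lemma 5.1 to a fresh group of $\lfloor n/(3d)\rfloor$ users to estimate the $j$th sine integral on all cells. Each error has subgaussian norm at most $C\sqrt d/(\varepsilon\sqrt n)$. Let $\widehat Q$ be the resulting estimate of $VP$.

By Cauchy–Schwarz and Parseval's identity, the $L_1$ error on one cell is at most $\sqrt2$ times the Euclidean norm of its $3d$ coefficient errors. Apply Lemma 5.2 with $s=N=3d$ and sum over the cells. This shows that $\|\widehat Q-VP\|_1$ has subgaussian norm at most
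$$\frac{CBd}{\varepsilon\sqrt n}\le\frac{CK_G}{\varepsilon\sqrt n}.$$
For the stated $n$, this error is at most $\alpha$ with probability at least $1-\beta$. By Lemma 5.3, the normalization $\widehat P$ of $\widehat Q$ then satisfies $\|\widehat P-P\|_1\le6\|P-F\|_1+14\alpha$ for every mixture $F$. Take the infimum over $F$ and divide $\alpha$ by a constant. ∎
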